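\documentclass[12pt]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\Pn}{\mathbb{P}_n}
\allowdisplaybreaks

\begin{document}

\title{Pseudo-True Coefficients and Average Marginal Effects in Survey-Weighted Logit Models: How Many Regressors Are Too Many?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of one pseudo-true coefficient or average marginal effect (AME) in a survey-weighted logit model with $p$ regressors and $n$ independent observations. Neither correct specification nor sparsity is assumed. The regressors are uniformly sub-Gaussian and well conditioned, the weights are bounded above and below, and the pseudo-true vector has bounded Euclidean norm. There are three regimes. If $p=o(n/\log n)$, an average of fits computed with complex-valued replicate weights is root-$n$ consistent and asymptotically normal with the usual sandwich variance. If $n/\log n\ll p\le n^{1+o(1)}$, uniformly consistent estimation is possible, but not at any polynomial rate. If $p\ge n^{1+\delta}$ for some $\delta>0$, it is impossible. The negative results concern a continuous regressor. For its AME they hold even when the logit model is correct.

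\medskip\noindent\textbf{Keywords:} Average marginal effect, Bias correction, Many regressors, Minimax lower bound, Misspecification, Replicate weights, Survey data
\end{abstract}

\section{Introduction}

A logit model fitted to survey data is usually a working approximation. Its coefficients and average marginal effects (AMEs) are then understood as pseudo-true values: the numbers that the same fit would return in the whole population. Adding controls often makes these numbers more informative. This paper asks how many can be added before the numbers can no longer be learned from the sample.

Our starting point is \citet{JT}. They construct confidence intervals for pseudo-true coefficients and AMEs of a Lasso-selected, survey-weighted generalized linear model (GLM), from independent but not identically distributed observations with sub-Gaussian regressors. Up to logarithms, their theory allows $n^{1/2}$ candidate regressors and $n^{1/3}$ selected ones. Their simulations also show what happens when all regressors are kept. At $n=800$ and $p/n=0.25$, the standard survey $t$-test of nominal level $5\%$ rejects a true hypothesis more than half of the time for a coefficient, and about $13\%$ of the time for an AME. It is natural to ask whether this is a defect of the test or a limit on what the data contain.

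The known positive results fall into two groups. The first permits misspecification but needs $p$ to be much smaller than $n$. Plug-in $M$-estimators of a scalar are asymptotically normal when $p^2/n\to0$, up to logarithms \citep{Portnoy,HeShao}. \citet{Lin} show that the jackknife extends this to $p^{3/2}/n\to0$, again up to logarithms, for a class of $Z$-estimators that includes GLMs. \citet{CKR} reach the same exponent for linear projection parameters. For functionals of a linear projection, higher-order influence functions allow much larger dimensions \citep{Robins,Liu}. For the pseudo-true parameters of a nonlinear GLM with an unrestricted sub-Gaussian design, $n^{2/3}$ is the largest order we know to have been reached.

The second group uses a correct model for the outcome, the regressors, or both. It includes iterated bootstrap corrections in parametric families \citep{Kol} and higher-order corrections in likelihood and panel models \citep{BJW,BDPW}. It also includes the theory for $p$ proportional to $n$, which relies on Gaussian or similarly structured designs \citep{SC,CLM}.

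We give three results for the logit class described in the abstract and defined in Section~\ref{sec:model}. They are summarized below.

\begin{center}
\begin{tabular}{lll}
\hline
Number of regressors & What is possible, uniformly over the class & Theorems\\
\hline
$p=o(n/\log n)$ & root-$n$ normal inference & \ref{thm:clt}\\
$n/\log n\ll p\le n^{1+o(1)}$ & consistency, but no polynomial rate & \ref{thm:cons}, \ref{thm:lower}(a)\\
$p\ge n^{1+\delta}$ & no consistent estimation & \ref{thm:lower}(b)\\
\hline
\end{tabular}
\end{center}

The first result raises the admissible dimension from $n^{2/3}$ to $o(n/\log n)$, with no increase in asymptotic variance. It applies to any GLM with a convex loss and a bounded analytic score. The estimator multiplies each survey weight by a random complex number, refits the model, and averages over replicates. It needs no stratum identifiers and no formula for the bias.

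The second result shows that the order $n/\log n$ cannot be improved. Beyond it, the worst-case error is larger than every negative power of $n$. The hard designs are not sparse arrays of dummy variables. They are smooth, bounded perturbations of a mixture of two Gaussian distributions. In particular, when $p/n$ is fixed, no procedure delivers root-$n$ inference on the AME of a continuous regressor uniformly over sub-Gaussian designs, even if the logit model is exactly right.

The third result locates the end of consistency. A pseudo-true coefficient or AME remains estimable when $p$ is any fixed multiple of $n$. This includes $p>n$, where the likelihood cannot have a unique maximizer. For a continuous regressor, uniform consistency is attainable exactly when $\limsup\log p/\log n\le1$.

Several ingredients have precedents. Removing bias by adding imaginary noise goes back to \citet{Stef}, for a known Gaussian error. Our proof follows the complex fit along a martingale, an idea related to the analytic martingales of \citet{DGT}. The consistent estimator combines polynomial approximation with unbiased estimation of polynomials, as in \citet{KV} and \citet{KL}. The lower bounds combine the oscillating alternatives of deconvolution \citep{Fan} with alternatives hidden in one random direction \citep{DKS,CLWE}. Those two papers prove computational hardness, whereas our bounds apply to all estimators.

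Section~\ref{sec:model} sets out the model. Section~\ref{sec:inf} treats root-$n$ inference, Section~\ref{sec:beyond} treats larger dimensions, and Section~\ref{sec:conc} lists what remains open. All proofs are in the Appendix.

\paragraph*{Notations and terminology}
For a real or complex measure $\nu$, we write $\nu[f]=\int f\,d\nu$, and $|\nu|$ is its variation measure. The point mass at $z$ is $\delta_z$. A prime denotes transposition without conjugation, except in $\Lambda'$, the derivative of $\Lambda(t)=e^t/(1+e^t)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a random vector,
$\|x\|_{\psi_2}=\sup_{\|u\|=1}\sup_{k\ge1}k^{-1/2}(\E|u'x|^k)^{1/k}$.
We write $a_n\ll b_n$ for $a_n/b_n\to0$, and wpa 1 for a probability that tends to one. Constants $c,C$ may change from line to line and do not depend on $n$ or $p$.

\section{Model}\label{sec:model}

The observations $z_i=(y_i,x_i',w_i)'$, $i=1,\dots,n$, are independent. Here $x_i\in\mathbb R^p$ may include a constant, and $w_i$ is a survey weight that may depend on $(y_i,x_i)$. The law $P_i$ of $z_i$ may vary with $i$ and $n$. This covers independent sampling within exogenous or endogenous strata. Put
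\[
\bar P=n^{-1}\sum_{i=1}^nP_i,\qquad \Pn=n^{-1}\sum_{i=1}^n\delta_{z_i},\qquad \bar w=\bar P[w].
\]

\paragraph*{Target parameter.}
Let $g(y,t)$ be the negative working log-likelihood at index $t$, with $t$-derivatives $\dot g$ and $\ddot g$. Define
\[
s(z,\theta)=w\,x\,\dot g(y,x'\theta),\qquad
J_\nu(\theta)=\nu[w\,xx'\,\ddot g(y,x'\theta)].
\]
The pseudo-true vector $\theta^*$ solves $\bar P[s(\theta^*)]=0$, and $H=J_{\bar P}(\theta^*)$. The survey-weighted maximum likelihood estimator $\hat\theta$ solves $\Pn[s(\hat\theta)]=0$. No restriction is placed on the form of $\E[y_i\mid x_i]$, and the individual means $P_i[s(\theta^*)]$ need not vanish.

\paragraph*{Average marginal effects and scalar functionals.}
Fix a coordinate $j$ and a real function $f$. Let $m(z,\theta)=f(z,x'\theta,\theta_{(j)})$. The target is
\[
\rho^*=\bar P[w\,m(\theta^*)]/\bar w .
\]
In the logit model, the three choices
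\begin{equation}\label{eq:three}
f(z,t,b)=b,\qquad b\,\Lambda'(t),\qquad
\Lambda\bigl(t+(1-x_{(j)})b\bigr)-\Lambda\bigl(t-x_{(j)}b\bigr)
\end{equation}
give the $j$th coefficient, the AME of a continuous regressor, and the AME of a binary regressor. \citet{JT} define the AME as the expectation of a weighted sample average, which differs from $\rho^*$ by $O(1/n)$. Set
\begin{equation}\label{eq:if}
\psi(z,\theta)=w\{m(z,\theta)-\rho^*\},\qquad
\gamma=\bar P[\nabla\psi(\theta^*)],\qquad
\varphi(z)=\frac{\psi(z,\theta^*)-\gamma'H^{-1}s(z,\theta^*)}{\bar w}.
\end{equation}
Then $\bar P[\varphi]=0$. The quantity $\sigma_n^2=n^{-1}\sum_i\Var\varphi(z_i)$ is the sandwich variance familiar from fixed $p$.

\paragraph*{The logit class.}
For $K\ge1$, let $\mathcal P_{n,p}(K)$ be the set of arrays $(P_1,\dots,P_n)$ with $y_i\in\{0,1\}$ such that the logit pseudo-true vector exists and
\begin{equation}\label{eq:class}
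\max_i\|x_i\|_{\psi_2}\le K,\qquad K^{-1}\le w_i\le K,\qquad
\lambda_{\min}(\bar P[xx'])\ge K^{-1},\qquad \|\theta^*\|\le K .
\end{equation}
On this class, for each $R$,
\begin{equation}\label{eq:curv}
c(K,R)\,I_p\preceq J_{\bar P}(\theta)\preceq C(K)\,I_p\qquad\text{whenever }\|\theta\|\le R.
\end{equation}
Indeed, for a unit vector $u$ and large $T=T(K,R)$, Cauchy--Schwarz gives $\bar P[(u'x)^21\{|x'\theta|>T\}]\le1/(2K)$, and $\Lambda'$ is bounded below on $[-T,T]$.

\section{Inference with Complex Replicate Weights}\label{sec:inf}

\subsection{Construction of confidence intervals}

\paragraph*{Replicate weights.}
Let $U$ have density $(1+\cos u)/(2\pi)$ on $[-\pi,\pi]$, and put $W=2e^{\mathrm iU}$. Then $\E W=1$ and $\E W^k=0$ for all $k\ge2$. Hence
\begin{equation}\label{eq:mv}
\E F(W)=F(0)+\dot F(0)
\end{equation}
for every $F$ holomorphic on a neighborhood of $\{|a|\le2\}$. Draw independent copies $W_{ib}$, for $i\le n$ and $b\le B$, independently of the data. Define
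\[
\hat\nu_b=n^{-1}\sum_{i=1}^nW_{ib}\,\delta_{z_i}.
\]
The $b$th replicate estimate will be a complex root of $\hat\nu_b[s(\theta)]=0$.

The bias of a plug-in estimator comes from the terms of its expansion in which one observation appears more than once. By \eqref{eq:mv}, every such term now has mean zero. The difficulty is to show that the root exists and that all $n$ of its fitted indices stay close to their true values, away from the complex singularities of the link.

\paragraph*{Replicate estimates.}
Let $\hat t_i=x_i'\hat\theta$, and define
\[
q_i(t)=\dot g(y_i,\hat t_i+t)-\dot g(y_i,\hat t_i)-\ddot g(y_i,\hat t_i)\,t,
\qquad
\kappa_n=\frac{(p+\log n)\log n}{n}.
\]
Let $\Pi$ be the projection of $\mathbb C$ onto the disc $\{|t|\le\kappa_n^{1/8}\}$. Starting from $\Delta=0$, iterate
\begin{equation}\label{eq:iter}
\Delta\ \longleftarrow\ -J_{\hat\nu_b}(\hat\theta)^{-1}\,
n^{-1}\sum_{i=1}^nW_{ib}w_ix_i\bigl\{\dot g(y_i,\hat t_i)+q_i(\Pi(x_i'\Delta))\bigr\}.
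\end{equation}
Let $\hat\theta_b$ be $\hat\theta$ plus the limit. We show that, wpa 1, the map \eqref{eq:iter} is a contraction with factor $o(1)$ and the projection is inactive at its fixed point. The estimator is
\begin{equation}\label{eq:est}
\tilde\rho=\operatorname{Re}\ \frac1B\sum_{b=1}^B\frac{\hat\nu_b[w\,m(\hat\theta_b)]}{\hat\nu_b[w]} .
\end{equation}
If any step is undefined, set $\tilde\rho=0$.

\paragraph*{Confidence interval.}
Let $\hat\varphi_i$ be $\varphi(z_i)$ computed with $(\Pn,\hat\theta,\tilde\rho)$ in place of $(\bar P,\theta^*,\rho^*)$. Take a nonrandom partition of the sample into a bounded number of groups, possibly just one. Let $\hat\sigma^2$ be $n^{-1}$ times the within-group sum of squares of the $\hat\varphi_i$. The interval is
\[
\mathrm{CI}=\bigl[\,\tilde\rho\pm\Phi^{-1}(1-\zeta/2)\,\hat\sigma/\sqrt n\,\bigr],
\]
where $\Phi$ is the standard normal distribution function.

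\subsection{Asymptotic validity}

\begin{theorem}[Root-$n$ inference]\label{thm:clt}
Let Assumption~\ref{A} below hold. Suppose that $p\log n/n\to0$, $B\to\infty$ and $B\le n$. Then
\begin{equation}\label{eq:lin}
\sqrt n(\tilde\rho-\rho^*)=n^{-1/2}\sum_{i=1}^n\varphi(z_i)+O_p\bigl(\kappa_n^{1/4}+B^{-1/2}\bigr).
\end{equation}
If also $\liminf\sigma_n>0$, then $\sqrt n(\tilde\rho-\rho^*)/\sigma_n\to_dN(0,1)$ and $\liminf\Pr(\rho^*\in\mathrm{CI})\ge1-\zeta$. The coverage probability converges to $1-\zeta$ if, in addition, $\E\varphi(z_i)$ is constant within each group.
\end{theorem}

The proof is in Appendices~\ref{app:pilot}--\ref{app:clt}. The last condition holds under random sampling, and under stratified sampling when the groups are the strata. The regularity conditions are as follows.

\begin{assumption}[Sampling and model regularity]\label{A}
There are constants $c_0,C_0,\bar\eta>0$, independent of $n$, such that:
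\begin{enumerate}[label={\rm(\alph*)}]
\item The $z_i$ are independent, $\|x_i\|_{\psi_2}\le C_0$, and $c_0\le w_i\le C_0$.
\item The function $g(y,\cdot)$ is convex and twice continuously differentiable on $\mathbb R$. The vector $\theta^*$ exists, and $\lambda_{\min}(H)\ge c_0$.
\item Almost surely, $\dot g(y_i,t)$ and $f(z_i,t,b)$ extend holomorphically to $|t-x_i'\theta^*|<\bar\eta$, $|b-\theta^*_{(j)}|<\bar\eta$, and are bounded there by $C_0$.
\end{enumerate}
\end{assumption}

The logistic function is holomorphic and bounded on $\{|\operatorname{Im}t|\le2\}$. Together with \eqref{eq:curv}, this verifies Assumption~\ref{A} for all three targets in \eqref{eq:three}, along every sequence in $\mathcal P_{n,p}(K)$. The expansion \eqref{eq:lin} therefore holds uniformly over that class. Part (c) also holds for the probit model when $x_i'\theta^*$ and $\theta^*_{(j)}$ are bounded. Compared with \citet{JT}, we ask for analyticity in place of a Lipschitz second derivative. For the logit model we do not need bounded regressors or a bounded index.

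Suppose a model $M$ is selected on an independent sample, such as an earlier cross-section. Then Theorem~\ref{thm:clt} applies conditionally on that choice, with $|M|$ in place of $p$. The theorem does not cover selection on the sample used for inference.

\section{Beyond $n/\log n$ Regressors}\label{sec:beyond}

\subsection{Consistent estimation}

\begin{theorem}[Consistency]\label{thm:cons}
Fix $K$, and suppose that $\limsup\log p/\log n\le1$. For each target in \eqref{eq:three} there are estimators $\check\rho_n$, depending on $K$, such that for every $\eta>0$,
\[
\sup_{\mathcal P_{n,p}(K)}\Pr\bigl(|\check\rho_n-\rho^*|>\eta\bigr)\to0 .
\]
\end{theorem}

The estimator imitates gradient descent on the population objective, with $\Lambda$ replaced by a polynomial. Each power of the index is estimated by a product over independent subsamples. The resulting vector may be far from $\theta^*$ in norm, but its error in any fixed direction is small. The proof is in Appendix~\ref{app:cons}.

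\subsection{Lower bounds}

\begin{theorem}[Impossibility]\label{thm:lower}
There are absolute constants $K_0$ and $C$ with the following property. Let $K\ge K_0$, and let $\rho^*$ be either of the first two targets in \eqref{eq:three}, with $j=2$. Then
\[
\liminf_{n\to\infty}\ \inf_{\check\rho}\ \sup_{\mathcal P_{n,p}(K)}\Pr\bigl(|\check\rho-\rho^*|\ge\Delta_n\bigr)\ge\frac25
\]
in each of the following cases, where the infimum is over all estimators:
\begin{enumerate}[label={\rm(\alph*)}]
\item $p\log n/n\to\infty$ and $\Delta_n=\exp\bigl\{-C\sqrt{(1+n/p)\log n}\bigr\}$, so that $\Delta_n=n^{-o(1)}$;
\item $p\ge n^{1+\delta}$ for some $\delta>0$, and $\Delta_n$ is a positive constant depending only on $\delta$.
\end{enumerate}
The supremum can be restricted to i.i.d.\ observations with unit weights. For the AME, it can be further restricted to correctly specified logit models.
\end{theorem}

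The proof is in Appendix~\ref{app:lower}, and it applies along subsequences. The idea behind (a) is as follows. For $p\le n$, the sample reveals each index $x_i'\theta^*$ only up to a Gaussian error with variance of order $p/n$. A ripple of frequency $\omega$ in the density of the index is therefore damped by $\exp(-c\,\omega^2p/n)$. It becomes invisible once $\omega^2$ is a large multiple of $(n/p)\log n$. Because $\Lambda$ has poles, the effect of the ripple on the target decays only like $\exp(-C\omega)$.

\section{Conclusion}\label{sec:conc}

For the logit class \eqref{eq:class}, root-$n$ inference on pseudo-true coefficients and AMEs is possible with $o(n/\log n)$ regressors. For a continuous regressor this order is sharp, and uniformly consistent estimation continues exactly up to $n^{1+o(1)}$ regressors.

We have not determined the behavior when $p$ is a constant multiple of $n/\log n$, nor the exact rate in the middle regime. The lower bounds use unbounded sub-Gaussian regressors. The one for coefficients uses misspecification, so it says nothing about the coefficients of a correct model. The results are asymptotic, and the finite-sample performance of \eqref{eq:est} has not been studied.

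\appendix
\section{Proofs}

In Appendices~\ref{app:pilot}--\ref{app:clt} the conditions of Theorem~\ref{thm:clt} are in force and $n$ is large. Put
\[
D=C_D(p+\log n),\qquad h=D/n,\qquad \varepsilon=\kappa_n^{1/4}.
\]
By sub-Gaussianity and a net of the unit sphere, we can choose $C_D$ so that $\Pr(1+\|x_i\|^2>D)\le n^{-12}$. We have $\varepsilon\to0$ and
\begin{equation}\label{eq:scale}
\varepsilon^2/h=\log n/(C_D\kappa_n^{1/2})\gg\log n .
\end{equation}
By Cauchy's estimates, the derivatives of $\dot g$ and $f$ of any fixed order are bounded on the discs of radius $\bar\eta/2$. A star denotes evaluation at $\theta^*$.

With $\bar x=(1,x')'$, let $M(\nu)=\bigl\||\nu|[\bar x\bar x']\bigr\|$. For a complex function $a$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\|\nu[a\,\bar x\bar x']\|\le M(\nu)\sup|a| .
\end{equation}
The same bound then holds for the blocks $\nu[a]$, $\nu[ax]$ and $\nu[axx']$.

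\subsection{A bound for the initial estimator}\label{app:pilot}

\begin{lemma}\label{lem:pilot}
The estimator $\hat\theta$ exists and is unique wpa 1, and
\[
\|\hat\theta-\theta^*\|+\max_i|x_i'(\hat\theta-\theta^*)|=O_p(\kappa_n^{1/2}).
\]
\end{lemma}

\begin{proof}
Convexity and Assumption~\ref{A}(c) give a constant $L$ such that $\ddot g(y,x'\theta^*+t)\ge(\ddot g^*-L|t|)_+$ for all real $t$. For real $\Delta$ and a real unit vector $u$, it follows that
\[
u'J_{\Pn}(\theta^*+\Delta)u\ge\Pn\bigl[w(\ddot g^*-L|x'\Delta|)_+\min\{(u'x)^2,T\}\bigr].
\]
The right side has expectation at least $c_0-C/T-C\|\Delta\|$. Choose constants $T$ and $r_1$ so that this is at least $3c_0/4$ for $\|\Delta\|\le r_1$.

The summands are bounded Lipschitz functions of $(x'\Delta,x'u)$. By symmetrization and Theorem~\ref{thm:tools}(c), the expected largest shortfall from the mean, over $u$ and $\|\Delta\|\le r_1$, is $O(\sqrt{p/n})$. Deleting one summand changes the right side by $O(1/n)$. Hence, wpa 1, the sample objective and all $n$ leave-one-out objectives are $c_0/2$-strongly convex on this ball.

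Their gradients at $\theta^*$ are uniformly $O_p(\sqrt h)$, because $\E\|\Pn[s^*]\|^2\le Cp/n$ and $\max_i\|x_i\|^2\le D$ wpa 1. So their minimizers $\hat\theta$ and $\hat\theta^{(i)}$ exist, are unique, and are all within $O_p(\sqrt h)$ of $\theta^*$.

Define $\hat\theta^{(i)}$ as zero when there is no unique minimizer. It is independent of $x_i$, so
\[
\max_i|x_i'(\hat\theta^{(i)}-\theta^*)|=O_p(\sqrt{h\log n})=O_p(\kappa_n^{1/2}).
\]
The full-sample gradient at $\hat\theta^{(i)}$ equals $s(z_i,\hat\theta^{(i)})/n$. By the last display, its norm is at most $C\sqrt D/n$ for all $i$, wpa 1. Strong convexity then gives $|x_i'(\hat\theta-\hat\theta^{(i)})|\le Ch$.
\end{proof}

\subsection{Linearization of one replicate}

\begin{lemma}\label{lem:one}
The sample can be constructed together with a $\sigma$-field $\mathcal F_0$, both independent of the replicate weights, and an event $E_0\in\mathcal F_0$ with $\Pr(E_0)\to1$, so that the following holds on $E_0$. For each $b$ there is an event $E_b$, with $\Pr(E_b\mid\mathcal F_0)\ge1-n^{-2}$, on which $\nu=\hat\nu_b$ satisfies
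\begin{equation}\label{eq:linear}
M(\nu)\le C_1,\qquad
\|J_\nu(\theta^*)-H\|+\|\nu[\nabla\psi^*]-\gamma\|+|\nu[w]-\bar w|\le\varepsilon,
\end{equation}
and the equation $\hat\nu_b[s(\theta)]=0$ has a root $\theta_b\in\mathbb C^p$ with
\begin{equation}\label{eq:root}
\|\theta_b-\theta^*\|+\max_i|x_i'(\theta_b-\theta^*)|\le C\varepsilon .
\end{equation}
Moreover,
\begin{equation}\label{eq:rem}
\E\Bigl[\bigl|\hat\nu_b[\psi(\theta_b)]-\bar w\,\hat\nu_b[\varphi]\bigr|^2\,1(E_b)\Bigm|\mathcal F_0\Bigr]\le C\varepsilon^2/n .
\end{equation}
The bounds \eqref{eq:linear} also hold for $\nu=\Pn$ wpa 1.
\end{lemma}

\begin{proof}
We move from the population to $\hat\nu_b$ one observation at a time. Along this path the root is a martingale, apart from a negligible drift.

\paragraph*{Step 1: Reduction to a finite population.}
For each $i$, draw $n^{10}$ independent points from $P_i$, and let $\tilde P_i$ be their empirical measure. Draw $z_i$ from $\tilde P_i$. The law of the sample is unchanged. Let $\mathcal Z$ be the set of all points drawn, and let $\mathcal F_0$ be generated by the $\tilde P_i$.

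Let $E_0$ be the event on which the following two statements hold. First, every point of $\mathcal Z$ satisfies $1+\|x\|^2\le D$ and the almost sure bounds of Assumption~\ref{A}. Second, for every $i$, the $\tilde P_i$-means and $P_i$-means of
\[
\bar x\bar x',\quad w\ddot g^*xx',\quad s^*,\quad\psi^*,\quad\nabla\psi^*,\quad w
\]
differ in norm by at most $n^{-2}$. The first statement fails with probability at most $n^{-1}$. By Chebyshev's inequality, the second fails with probability at most $Cn\cdot p^2n^4/n^{10}$. So $\Pr(E_0)\to1$.

From now on we condition on $\mathcal F_0$ and work on $E_0$. Then $M(\tilde P_i)\le C$ for every $i$. Let $|\Delta|_*=\max_{z\in\mathcal Z}|x'\Delta|$. Since $H\succeq c_0I_p$ and $w\ddot g^*$ is bounded,
\[
c\|\Delta\|\le|\Delta|_*\le\sqrt D\,\|\Delta\|,\qquad\Delta\in\mathbb C^p .
\]
Drop the index $b$, and define
\[
\nu_t=n^{-1}\sum_{i\le t}W_i\delta_{z_i}+n^{-1}\sum_{i>t}\tilde P_i,\qquad t=0,\dots,n .
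\]
Thus $\nu_n=\hat\nu_b$.

Consider $J_{\nu_t}(\theta^*)$, $\nu_t[\nabla\psi^*]$, $\nu_t[w]$ and $\Pn[\bar x\bar x']$. Each differs from its mean by a sum of independent centered matrices. The summands have norm at most $Ch$, and the variance parameter is at most $Ch$ because $\|\tilde P_i[\|\bar x\|^2\bar x\bar x']\|\le CD$. Also $M(\nu_t)\le2M(\Pn)+C$. By Theorem~\ref{thm:tools}(b) and \eqref{eq:scale}, for a suitable constant $C_1$, \eqref{eq:linear} holds for all of $\nu_0,\dots,\nu_n$ with probability at least $1-n^{-3}$. The same argument applies to $\Pn$.

\paragraph*{Step 2: The root as a holomorphic function of the measure.}
Call a complex measure $\nu$ on $\mathcal Z$ \emph{tame} if $M(\nu)<2C_1$ and $\|J_\nu(\theta^*)-H\|<c_0/4$. Let $\mathcal U=\{\theta\in\mathbb C^p:|\theta-\theta^*|_*<r_0\}$. If the constant $r_0$ is small enough, \eqref{eq:cs} gives, for tame $\nu$ and $\theta\in\mathcal U$,
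\[
\|J_\nu(\theta)-J_\nu(\theta^*)\|\le C|\theta-\theta^*|_*\le c_0/4 .
\]
So $\theta\mapsto\theta-H^{-1}\nu[s(\theta)]$ has Euclidean Lipschitz constant at most $1/2$ on the convex set $\mathcal U$. In particular, $\nu[s(\theta)]=0$ has at most one root in $\mathcal U$. We call it $\theta(\nu)$.

Suppose that $|\theta_1-\theta^*|_*\le r_0/2$ and $\|\nu[s(\theta_1)]\|\le c_1/\sqrt D$, where $c_1=c_0r_0/8$. The closed Euclidean ball about $\theta_1$ of radius $2\|\nu[s(\theta_1)]\|/c_0$ lies in $\mathcal U$ and is mapped into itself. Hence the root exists, and
\begin{equation}\label{eq:newton}
\|\theta(\nu)-\theta_1\|\le2\|\nu[s(\theta_1)]\|/c_0 .
\end{equation}
By the implicit function theorem, the tame measures that have a root form an open subset of $\mathbb C^{\mathcal Z}$. On this set, $\theta(\nu)$ and
\[
\Psi(\nu)=\nu[\psi(\theta(\nu))]
\]
are holomorphic. Taking $\theta_1=\theta^*$ in \eqref{eq:newton} yields
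\begin{equation}\label{eq:start}
\|\theta(\nu_0)-\theta^*\|+|\Psi(\nu_0)|+|\nu_0[\varphi]|\le Cn^{-2}.
\end{equation}

Call $\nu$ \emph{good} if it satisfies \eqref{eq:linear} and has a root with $|\theta(\nu)-\theta^*|_*\le\varepsilon$. In Steps 3 and 4 we assume that $\nu=\nu_{t-1}$ is good. We write
\[
\theta=\theta(\nu),\qquad \sigma=\nu_t-\nu_{t-1}=(W_t\delta_{z_t}-\tilde P_t)/n,
\]
and $\E_t$ denotes expectation given $\mathcal F_0$ and $(W_i,z_i)_{i<t}$.

\paragraph*{Step 3: The drift.}
Let $R=c_2n/\sqrt D$. Consider the measures
\[
\nu+a\,\delta_z/n-b\,\tilde P_t/n,\qquad z\in\mathcal Z,\quad a,b\in\mathbb C,\quad|a|\le3,\quad|b|\le R .
\]
They are tame, since $h\to0$ and $R/n\to0$. By \eqref{eq:cs}, $\|\tilde P_t[s(\theta)]\|\le C$. Their scores at $\theta$ therefore have norm at most $C(|a|\sqrt D+|b|)/n$, which is below $c_1/\sqrt D$ if $c_2$ is small. By \eqref{eq:newton}, each of these measures has a root within $C(|a|\sqrt D+|b|)/n$ of $\theta$. In particular, $\Delta=\theta(\nu_t)-\theta$ is well defined, and
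\begin{equation}\label{eq:jump}
\|\Delta\|\le C\sqrt D/n,\qquad|\Delta|_*\le Ch .
\end{equation}

Let $G$ be either $\Psi$ or $u'\theta(\cdot)$ for a unit vector $u$. Put $F(b)=G(\nu-b\tilde P_t/n)$ and $\nu^-=\nu-\tilde P_t/n$. Apply \eqref{eq:mv} to $a\mapsto G(\nu^-+a\delta_z/n)$, and then average over $z\sim\tilde P_t$. The differential $dG$ is linear in the measure, so
\[
\E_tG(\nu_t)=G(\nu^-)+dG(\nu^-)[\tilde P_t/n]=F(1)-\dot F(1).
\]
The bound on the roots above and \eqref{eq:cs} give $|F(b)-F(0)|\le CR/n$ for $|b|\le R$. Since $R\to\infty$, Cauchy's estimate gives $|\ddot F|\le C/(nR)$ on $[0,1]$. Hence
\begin{equation}\label{eq:drift}
|\E_tG(\nu_t)-G(\nu_{t-1})|=|F(1)-\dot F(1)-F(0)|\le C\sqrt D/n^2 .
\end{equation}

\paragraph*{Step 4: The conditional variance.}
Subtract $\nu[s(\theta)]=0$ from $(\nu+\sigma)[s(\theta+\Delta)]=0$. This gives
\[
e\equiv H\Delta+\sigma[s^*]=(H-J_\nu(\theta))\Delta-\sigma[s(\theta+\Delta)-s^*]-\nu[xq],
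\qquad |q|\le C|x'\Delta|^2 .
\]
Let $V=\sup_u\E_t|u'\Delta|^2$, where the supremum is over complex unit vectors. It is finite by \eqref{eq:jump}. We bound the three terms of $e$ in a unit direction $u$.

First, $\|H-J_\nu(\theta)\|\le C\varepsilon$, and this matrix is known at time $t-1$. So the first term has second moment at most $C\varepsilon^2V$.

Second, $|\theta+\Delta-\theta^*|_*\le C\varepsilon$. So the second term is at most $C\varepsilon(|u'x_t|+1)/n$ in modulus, and its second moment is at most $C\varepsilon^2/n^2$.

Third, Cauchy--Schwarz and \eqref{eq:jump} give
\[
|u'\nu[xq]|^2\le C\,|\nu|\bigl[|x'\Delta|^2\bigr]\;|\nu|\bigl[|u'x|^2|x'\Delta|^2\bigr]
\le\frac{CD}{n^2}\,|\nu|\bigl[|u'x|^2|x'\Delta|^2\bigr].
\]
For each fixed point of $\mathcal Z$ we have $\E_t|x'\Delta|^2\le DV$. So the third term has second moment at most $Ch^2V$.

Altogether, $\E_t|u'e|^2\le C\varepsilon^2(V+n^{-2})$. Also $\E_t|u'\sigma[s^*]|^2\le C/n^2$. Since $\Delta=H^{-1}(e-\sigma[s^*])$, we obtain $V\le C\varepsilon^2V+C/n^2$. Therefore
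\begin{equation}\label{eq:var}
\E_t|u'\Delta|^2\le C\|u\|^2/n^2,\qquad\E_t|u'e|^2\le C\varepsilon^2\|u\|^2/n^2
\qquad(u\in\mathbb C^p).
\end{equation}

Next, a Taylor expansion gives
\begin{align*}
\Psi(\nu_t)-\Psi(\nu_{t-1})
&=\sigma[\psi(\theta+\Delta)]+\nu[\psi(\theta+\Delta)-\psi(\theta)]\\
&=\sigma[\psi^*]+\gamma'\Delta+(\nu[\nabla\psi(\theta)]-\gamma)'\Delta+O(\varepsilon/n+\|\Delta\|^2).
\end{align*}
Here $\|\nu[\nabla\psi(\theta)]-\gamma\|\le C\varepsilon$, $\|\Delta\|^2\le Ch/n$ and $\|\gamma\|\le C$. By \eqref{eq:if}, $\sigma[\psi^*]+\gamma'\Delta=\bar w\sigma[\varphi]+\gamma'H^{-1}e$. Define
\[
r_t=\Psi(\nu_t)-\Psi(\nu_{t-1})-\bar w\,\sigma[\varphi].
\]
Since $\E_t\sigma=0$, \eqref{eq:drift} and \eqref{eq:var} imply
\begin{equation}\label{eq:rt}
|\E_tr_t|\le C\sqrt D/n^2,\qquad\E_t|r_t|^2\le C\varepsilon^2/n^2 .
\end{equation}

\paragraph*{Step 5: The path stays good.}
Let $\tau$ be the first $t$ at which $\nu_t$ is not good, with $\tau=\infty$ if there is none. By \eqref{eq:start}, $\tau\ge1$. Steps 3 and 4 apply at every $t\le\tau\wedge n$.

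Fix a point of $\mathcal Z$, and consider the process $x'\theta(\nu_{t\wedge\tau})$. By \eqref{eq:drift}, its total drift is at most $n\sqrt D\cdot C\sqrt D/n^2=Ch$. By \eqref{eq:jump}, its increments are at most $Ch$. By \eqref{eq:var}, its conditional variances sum to at most $Ch$.

Apply Theorem~\ref{thm:tools}(a) to the real and imaginary parts, and take a union bound over $\mathcal Z$. With \eqref{eq:start} and \eqref{eq:scale}, we get
\[
\Pr\Bigl(\max_{t\le n}|\theta(\nu_{t\wedge\tau})-\theta^*|_*>\varepsilon\Bigm|\mathcal F_0\Bigr)
\le4n^{11}e^{-c\varepsilon^2/h}\le n^{-3}.
\]
Together with Step 1, this shows that $E_b=\{\tau=\infty\}$ has probability at least $1-n^{-2}$. On $E_b$, \eqref{eq:linear} and \eqref{eq:root} hold with $\theta_b=\theta(\nu_n)$.

Finally, \eqref{eq:rt} and the orthogonality of martingale differences give
\[
\E\Bigl[\Bigl|\sum_{t\le\tau\wedge n}r_t\Bigr|^2\Bigm|\mathcal F_0\Bigr]\le C\varepsilon^2/n+CD/n^2\le C\varepsilon^2/n .
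\]
On $E_b$, the sum telescopes to $\Psi(\nu_n)-\bar w\nu_n[\varphi]+O(n^{-2})$. This proves \eqref{eq:rem}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

Since $B\le n$, the events $E_0,E_1,\dots,E_B$ all occur wpa 1. By Lemmas~\ref{lem:pilot} and \ref{lem:one}, we may also assume that $\hat\theta$ satisfies the bound in \eqref{eq:root} and that $\Pn$ satisfies \eqref{eq:linear}.

\paragraph*{Step 1: The iteration finds the root.}
We have $\|J_{\hat\nu_b}(\hat\theta)-H\|\le C\varepsilon$. Each function $q_i\circ\Pi$ is Lipschitz on $\mathbb C$ with constant $C\kappa_n^{1/8}$. Because $M(\Pn)\le C_1$, the map \eqref{eq:iter} is Lipschitz on $\mathbb C^p$ with constant $C\kappa_n^{1/8}\to0$.

Moreover, $\max_i|x_i'(\theta_b-\hat\theta)|\le C\varepsilon<\kappa_n^{1/8}$. So the projection is inactive at $\theta_b-\hat\theta$, and this vector is a fixed point. Hence $\hat\theta_b=\theta_b$ for every $b$.

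\paragraph*{Step 2: Linear representation.}
The $b$th ratio in \eqref{eq:est} equals $\rho^*+\hat\nu_b[\psi(\theta_b)]/\hat\nu_b[w]$. It differs from $\rho^*+\hat\nu_b[\varphi]$ by at most
\[
C\bigl|\hat\nu_b[\psi(\theta_b)]-\bar w\,\hat\nu_b[\varphi]\bigr|+C\varepsilon\,|\hat\nu_b[\varphi]| .
\]
The variables $\varphi(z_i)$ are uniformly sub-Gaussian and $\bar P[\varphi]=0$, so $\E|\hat\nu_b[\varphi]|^2\le C/n$. By \eqref{eq:rem} and Markov's inequality, the average of these errors over $b$ is $O_p(\varepsilon/\sqrt n)$. Furthermore,
\[
B^{-1}\sum_b\hat\nu_b[\varphi]-\Pn[\varphi]=(nB)^{-1}\sum_{i,b}(W_{ib}-1)\varphi(z_i),
\]
which has second moment at most $C/(nB)$. Taking real parts proves \eqref{eq:lin}. Asymptotic normality follows from Lyapunov's theorem.

\paragraph*{Step 3: Variance estimation.}
By \eqref{eq:cs}, \eqref{eq:linear} and Lemma~\ref{lem:pilot}, the plug-in versions of $H$, $\gamma$ and $\bar w$ are consistent in norm. Using $M(\Pn)\le C_1$ and the consistency of $\tilde\rho$, we get
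\[
n^{-1}\sum_i\{\hat\varphi_i-\varphi(z_i)\}^2=o_p(1).
\]
Centering within groups is an orthogonal projection, and the number of groups is bounded. Chebyshev's inequality then gives $\hat\sigma^2=\sigma_n^2+v_n+o_p(1)$. Here $v_n\ge0$ is $n^{-1}$ times the within-group sum of squares of the numbers $\E\varphi(z_i)$. Both coverage statements follow. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:cons}}\label{app:cons}

Fix $\eta\in(0,1)$. We construct an estimator whose error exceeds $C(K)\eta$ with probability tending to zero, uniformly over the class. Letting $\eta$ decrease slowly enough with $n$ then proves the theorem. All bounds below are uniform over $\mathcal P_{n,p}(K)$.

\paragraph*{Step 1: A polynomial recursion for the population.}
Let $F$ be bounded and continuous, and let $\eta_0,A>0$. There is a polynomial $\pi$ with
\[
|F(t)-\pi(t)|\le\eta_0e^{t^2/A}\qquad\text{for all }t\in\mathbb R .
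\]
To see this, approximate $F$ on a long interval by a trigonometric polynomial bounded by $\sup|F|+1$. Then truncate its Taylor series. The partial sums converge locally uniformly and are dominated by $Ce^{C|t|}$.

Taking $A=A(K)$ large, we obtain polynomials $\pi_0$ and $\pi_1$ such that
\begin{equation}\label{eq:poly}
\bar P\bigl[(\Lambda-\pi_0)^2(x'\theta)+(\Lambda'-\pi_1)^2(x'\theta)\bigr]\le C\eta_0^2
\qquad\text{for }\|\theta\|\le2K+1.
\end{equation}
The same holds when $x_{(j)}$ is replaced by $0$ or $1$.

Take $R=2K+1$ in \eqref{eq:curv}, and call the two constants $c_*$ and $C_*$. Define
\begin{equation}\label{eq:gd}
\theta_0=0,\qquad\theta_{t+1}=\theta_t-C_*^{-1}\bar P\bigl[wx\{\pi_0(x'\theta_t)-y\}\bigr].
\end{equation}
As long as $\|\theta_t-\theta^*\|\le K+1$, we have
\[
\|\theta_{t+1}-\theta^*\|\le(1-c_*/C_*)\|\theta_t-\theta^*\|+C\eta_0 .
\]
So there are $\eta_0\le\eta$ and $T$, depending only on $(K,\eta)$, such that the iterates stay in this ball and $\|\theta_T-\theta^*\|\le\eta$.

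\paragraph*{Step 2: Estimating the recursion.}
Assign the observations independently and uniformly to $L$ folds, where $L$ is fixed. Let $Q_l=(L/n)\sum_{i\text{ in fold }l}\delta_{z_i}$. Write $\E_\circ$ and $\Var_\circ$ for moments given the assignment. Say that a statistic $V$ \emph{represents} a bounded nonrandom vector $v$ if
\[
\|\E_\circ V\|\le C,\qquad\|\E_\circ V-v\|=o_p(1),\qquad\|\Var_\circ V\|\le n^{-1+o(1)} .
\]
Since $p\le n^{1+o(1)}$, this implies $\E_\circ\|V\|^2\le n^{o(1)}$. Representation is preserved under fixed linear combinations.

Suppose that $V_1,\dots,V_r$ represent $v$ and are computed from disjoint sets of folds, none containing fold $l$. Let $a(z)$ be bounded. We claim that
\begin{equation}\label{eq:prod}
V=Q_l\Bigl[a\,x\prod_{k=1}^rx'V_k\Bigr]\quad\text{represents}\quad\bar P[a\,x\,(x'v)^r].
\end{equation}
Let $\mathcal T(v_1,\dots,v_r)=(\E_\circ Q_l)[a\,x\prod_kx'v_k]$. As measures, $\E_\circ Q_l\le L\bar P$. H\"older's inequality and sub-Gaussianity therefore give $\|\mathcal T(v_1,\dots,v_r)\|\le C\prod_k\|v_k\|$. By independence,
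\[
\E_\circ V=\mathcal T(\E_\circ V_1,\dots,\E_\circ V_r)=\mathcal T(v,\dots,v)+o_p(1).
\]
The difference between $\mathcal T(v,\dots,v)$ and the vector on the right of \eqref{eq:prod} is
\[
n^{-1}\sum_i\bigl(L\,1\{i\text{ in fold }l\}-1\bigr)P_i[a\,x\,(x'v)^r].
\]
This is an average of independent centered vectors of bounded norm, so it is $O_p(n^{-1/2})$.

For a unit vector $u$, condition first on $V_1,\dots,V_r$. Then apply the Efron--Stein inequality to $u'\mathcal T(V_1,\dots,V_r)$, which is linear in each argument. This gives
\[
\Var_\circ(u'V)\le\frac Cn\prod_k\E_\circ\|V_k\|^2
+C\sum_k\|\Var_\circ V_k\|\prod_{k'\ne k}\E_\circ\|V_{k'}\|^2\le n^{-1+o(1)},
\]
and proves \eqref{eq:prod}.

Now apply \eqref{eq:prod} to each monomial in \eqref{eq:gd}, and use induction on $t$. We obtain any fixed number of representatives of $\theta_T$, computed from disjoint sets of folds. The total number of folds needed does not depend on $n$.

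\paragraph*{Step 3: The targets.}
The $j$th coordinate of a representative is consistent for $\theta_{T(j)}$. The proof of \eqref{eq:prod} also works with the leading factor $x$ replaced by $1$. It thus gives a consistent estimator of $\bar P[w\,\pi_1(x'\theta_T)]$. It likewise gives consistent estimators of $\bar P[w\,\pi_0(x'\theta_T)]$ with $x_{(j)}$ set to $0$ or $1$. Also $\Pn[w]$ is consistent for $\bar w$.

Each target in \eqref{eq:three} is Lipschitz in $\theta$ on bounded sets. By \eqref{eq:poly}, combining these estimators gives an error of at most $C(K)\eta+o_p(1)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph*{Step 1: Two families of populations.}
Let $d=p-2$, $v\in\mathbb R^d$ and $u=(1,v')'$. Let $y$ be Bernoulli$(1/2)$. Let $\xi=(\xi_0,\xi_1')'\in\mathbb R\times\mathbb R^d$ be independent of $y$, and put
\[
x=\bigl(1,\,(2y-1)\xi'\bigr)',\qquad w=1 .
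\]
Under $P^0_v$, the vector $\xi$ is $N(u,I_{d+1})$. Under $P^1_v$, its density is that Gaussian density multiplied by
\[
\{1+\alpha\chi_v(\xi)\}/Z_v,\qquad\chi_v(\xi)=\chi(\xi_0,v'\xi_1).
\]
Here $|\chi|\le1$, $0<\alpha\le1/2$, and $Z_v$ is the normalizing constant.

Under $P_v^0$, Bayes' rule shows that the logit model is correct, with $\theta^*=(0,2u')'$. The same is true under $P_v^1$ if $\chi_v(-\xi)=\chi_v(\xi)$. In general, symmetry makes the pseudo-true intercept zero, and the slope vector $\beta^*$ minimizes $\E\log(1+e^{-\beta'\xi})$. The two targets are $\beta^*_{(1)}$ and $\beta^*_{(1)}\E\Lambda'(\beta^{*\prime}\xi)$.

Suppose $\|v\|\le2$. The density ratio lies in $[1/3,3]$, so the moment conditions in \eqref{eq:class} hold with absolute constants. The objective is at least $\E(-\beta'\xi)_+\ge c\|\beta\|$, and it equals $\log2$ at zero. So $\beta^*$ exists and $\|\beta^*\|\le C$. Both populations therefore belong to $\mathcal P_{n,p}(K_0)$ for an absolute $K_0$.

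Give $v$ the prior $N(0,I_d/d)$, under which $\|v\|\le2$ wpa 1. It suffices to establish two facts:
\begin{enumerate}[label=(\roman*)]
\item The two mixture laws of the sample are eventually within total variation distance $0.06$.
\item For some number $\rho_0$, with prior probability tending to one,
\[
|\rho^*(P_v^0)-\rho_0|\le\Delta_n\qquad\text{and}\qquad|\rho^*(P_v^1)-\rho_0|\ge3\Delta_n .
\]
\end{enumerate}
Indeed, by (i), the test $1\{|\check\rho-\rho_0|\ge2\Delta_n\}$ errs with probability at least $0.47$ under one of the two mixtures. On the event in (ii), an error of this test implies $|\check\rho-\rho^*|\ge\Delta_n$.

\paragraph*{Step 2: A bound on the distance between the mixtures.}
Let $N=100n$. Under both hypotheses, reveal $N-n$ further independent $N(v,I_d)$ vectors. This can only increase the distance. Let $\bar\xi$ be the average of these vectors and the $n$ sampled copies of $\xi_1$.

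Under hypothesis $0$, $\bar\xi$ is sufficient for $v$, and the posterior of $v$ is Gaussian with covariance $I_d/(N+d)$. The likelihood ratio $\mathcal L$ of the two mixtures is the posterior mean of
\[
\prod_{i\le n}\frac{1+\alpha\chi_v(\xi^{(i)})}{Z_v}.
\]
Let $\tilde v$ be a second posterior draw, conditionally independent of $v$. Then $\E\mathcal L^2$ is the expectation of this product times the same product at $\tilde v$. Note that $(\bar\xi,\tilde v)$ has the same law as $(\bar\xi,v)$, and that
\begin{equation}\label{eq:diff}
v-\tilde v\sim N\bigl(0,\,2I_d/(N+d)\bigr).
\end{equation}

By sufficiency, given $(\bar\xi,v,\tilde v)$, the $n$ sampled copies of $\xi_1$ are jointly Gaussian. Each has mean $\bar\xi$, and their joint covariance is $(I_n-\mathbf 1\mathbf 1'/N)\otimes I_d$. Only their projections on the plane spanned by $v$ and $\tilde v$ enter the products. The joint density of these projections is at most $(1-n/N)^{-1}$ times the density they would have under independent $N(\bar\xi,I_d)$ sampling. Consequently,
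\begin{equation}\label{eq:second}
\E\mathcal L^2\le\frac{100}{99}\,\E A^n,\qquad
A=\frac{\Gamma\bigl[(1+\alpha\chi_v)(1+\alpha\chi_{\tilde v})\bigr]}{Z_vZ_{\tilde v}},
\end{equation}
where $\Gamma$ is the law $N((1,\bar\xi')',I_{d+1})$.

We always have $A\le\{(1+\alpha)/(1-\alpha)\}^2\le e^{5\alpha}$. We also have $A\le e^{C\alpha S}$, where $S$ is the largest absolute value among the five Gaussian expectations
\begin{equation}\label{eq:five}
\Gamma[\chi_v],\quad\Gamma[\chi_{\tilde v}],\quad\Gamma[\chi_v\chi_{\tilde v}],\quad P_v^0[\chi_v],\quad P_{\tilde v}^0[\chi_{\tilde v}].
\end{equation}
The total variation distance is at most $\frac12(\E\mathcal L^2-1)^{1/2}$. So (i) holds whenever $\limsup\E A^n\le1$.

\paragraph*{Step 3: Part (a), indistinguishability.}
Take $\chi_v(\xi)=\cos(\omega u'\xi)$ for the AME, and $\chi_v(\xi)=\sin(\omega u'\xi)$ for the coefficient. Set
\[
\omega^2=4(1+N/d)\log n,\qquad\alpha=\min\{1/2,\,d/N\}.
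\]
Let $\tilde u=(1,\tilde v')'$. Each expectation in \eqref{eq:five} is at most the largest value of $\exp(-\omega^2\|b\|^2/2)$ over $b\in\{u,\tilde u,u+\tilde u,u-\tilde u\}$. The first three vectors have norm at least one.

By \eqref{eq:diff} and the lower tail bound for a chi-square variable, $\|u-\tilde u\|^2\ge d/(N+d)$ with probability at least $1-e^{-d/16}$. On that event $S\le n^{-2}$. Since $5\alpha n\le d/20$,
\[
\E A^n\le e^{C/n}+e^{d/20-d/16}\to1 .
\]

\paragraph*{Step 4: Part (a), separation.}
Let $a=\|u\|^2=2+O_p(d^{-1/2})$ and $t=u'\xi$. Under $P_v^0$, the density of $t$ is $e^{t-a/2}\phi_a(t)$, where $\phi_a$ is the $N(0,a)$ density. The Fourier transform of $\sech t$ is $\pi\sech(\pi\omega/2)$. Hence
\[
I_a(\omega)\equiv\int\cos(\omega t)\,\phi_a(t)\sech t\,dt=\frac12\int\sech\bigl(\pi(\omega-r)/2\bigr)\,e^{-ar^2/2}\,dr .
\]
By dominated convergence, $e^{\pi\omega/2}I_a(\omega)$ and $-e^{\pi\omega/2}\partial_\omega I_a(\omega)$ converge to positive limits as $\omega\to\infty$, uniformly in $a\in[1,5]$.

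For the cosine, the model is correct under both hypotheses. Since $\Lambda'(2t)=1/(4\cosh^2t)$ and $|Z_v-1|\le n^{-2}$,
\[
\rho^*(P_v^1)-\rho^*(P_v^0)=\tfrac12\alpha e^{-a/2}I_a(\omega)+O(n^{-2}).
\]
Also, $\rho^*(P_v^0)$ is a Lipschitz function of $a\in[1,5]$. So it lies within $O_p(d^{-1/2})$ of a constant $\rho_0$.

For the sine, the part of $\xi$ orthogonal to $u$ has mean zero and is independent of $t$. So under $P_v^1$ we have $\beta^*=\lambda u$, and the target is $\lambda$. This number solves
\[
F(\lambda)\equiv P_v^0\bigl[t\,\Lambda(-\lambda t)(1+\alpha\sin\omega t)\bigr]=0 .
\]
The function $F$ is Lipschitz with an absolute constant. Since $e^t\Lambda(-2t)=\frac12\sech t$,
\[
F(2)=-\tfrac12\alpha e^{-a/2}\,\partial_\omega I_a(\omega).
\]
Thus $|\lambda-2|\ge c\alpha e^{-\pi\omega/2}$, whereas the target under $P^0_v$ is $\rho_0=2$.

If the constant $C$ in $\Delta_n$ is large, then $\alpha e^{-\pi\omega/2}\gg\Delta_n$. The condition $p\log n/n\to\infty$ gives $\Delta_n=n^{-o(1)}\gg d^{-1/2}+n^{-2}$. So (ii) holds for both targets, and (a) is proved.

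\paragraph*{Step 5: Part (b), indistinguishability.}
We may assume $\delta\le1$. Put $\eta=n^{-\delta/4}$, and fix an integer $\ell>4/\delta$. Take $\chi_v(\xi)=\chi(v'\xi_1)$, where $\chi$ does not depend on $n$ and satisfies
\begin{equation}\label{eq:orth}
\int\chi(t)\,t^k\phi_1(t-1)\,dt=0,\qquad k=0,\dots,2\ell .
\end{equation}
The expectations \eqref{eq:five} depend only on the five numbers
\[
\bigl(\|v\|^2,\ \|\tilde v\|^2,\ \bar\xi'v,\ \bar\xi'\tilde v,\ v'\tilde v\bigr).
\]
Let $\vartheta$ be the smaller of $1$ and their maximum-norm distance from $(1,1,1,1,0)$.

Near that point the expectations are smooth functions of the five numbers, with derivatives bounded in terms of their order only. A derivative of order $k$ at that point integrates $\chi(t)$, or $\chi(t)\chi(\tilde t)$, against a polynomial of degree at most $2k$ in independent $N(1,1)$ variables. By \eqref{eq:orth}, it vanishes for $k\le\ell$. Therefore $S\le C_\ell\vartheta^{\ell+1}$.

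We next claim that
\begin{equation}\label{eq:tail}
\Pr(\vartheta\ge r)\le Ce^{-cnr^2}\qquad\text{for }\eta\le r\le1 .
\end{equation}
For $\|v\|^2$ this is a chi-square bound, because $d\ge n$. Given $v$, the difference $\bar\xi'v-\|v\|^2$ is $N(0,\|v\|^2/N)$. The same two facts hold for $\tilde v$. Finally, $2v'\tilde v=\|v\|^2+\|\tilde v\|^2-\|v-\tilde v\|^2$. By \eqref{eq:diff}, the last term is a scaled chi-square variable with mean $2+O(n^{-\delta})$. This proves \eqref{eq:tail}.

If the constant $\alpha$ is small enough in terms of $\ell$, then \eqref{eq:tail} gives
\[
\E A^n\le\exp(Cn\eta^{\ell+1})+\E\bigl[e^{C\alpha n\vartheta^2}1\{\vartheta>\eta\}\bigr]\to1 .
\]

\paragraph*{Step 6: Part (b), separation.}
Put $t_0=\xi_0$ and $t_1=v'\xi_1$. As in Step 4, $\beta^*=(\lambda_0,\lambda_1v')'$, where $(\lambda_0,\lambda_1)$ minimizes $\E\log(1+e^{-\lambda_0t_0-\lambda_1t_1})$. For fixed $\alpha$ and $\chi$, the targets are thus continuous functions of $\|v\|^2$ that do not depend on $n$. Since $\|v\|^2\to_p1$, it suffices to separate them at $\|v\|=1$. There $Z_v=1$, and $t_0,t_1$ are independent $N(1,1)$ variables under $P_v^0$.

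Consider first the coefficient $\lambda_0$. Let $(h_0,h_1)$ be the first row of the inverse Hessian of the two-dimensional objective at $\alpha=0$. Then $h_0>0$. By the implicit function theorem, the derivative of $\lambda_0$ with respect to $\alpha$ at zero is $\E[\chi(t_1)k_1(t_1)]$, where
\[
k_1(t)=\E\bigl[(h_0t_0+h_1t)\,\Lambda(-2t_0-2t)\bigr].
\]
As $t\to\infty$, $k_1(t)\to0$. As $t\to-\infty$, $k_1(t)-h_0-h_1t\to0$. So $k_1$ is not a polynomial. The Hahn--Banach theorem in $L^1(N(1,1))$ gives a function $\chi$ with $|\chi|\le1$ that satisfies \eqref{eq:orth} and $\E[\chi k_1]\ne0$. Every sufficiently small $\alpha>0$ then separates the two coefficients.

For the AME we take $\chi$ even, so that the model stays correct. The two AMEs differ by $2\alpha\E[\chi(t_1)k_2(t_1)]$, where
\[
0<k_2(t)=\E\Lambda'(2t_0+2t)\le Ce^{-2|t|}.
\]
For even $\chi$ and any $k$ of polynomial growth,
\[
\E[\chi(t_1)k(t_1)]=e^{-1/2}\int_0^\infty\chi(t)\,k^{\mathrm e}(t)\,\phi_1(t)\,dt,\qquad
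k^{\mathrm e}(t)=e^tk(t)+e^{-t}k(-t).
\]
The function $k_2^{\mathrm e}$ is positive and bounded. For a nonzero polynomial $k$, the function $k^{\mathrm e}$ is unbounded. So $k_2^{\mathrm e}$ lies outside the finite-dimensional space $\{k^{\mathrm e}:\deg k\le2\ell\}$. The Hahn--Banach theorem on the half-line gives an even $\chi$ with $|\chi|\le1$ that satisfies \eqref{eq:orth} and $\E[\chi k_2]\ne0$.

In both cases, (ii) holds with $\Delta_n$ equal to one quarter of the resulting gap. \hfill$\square$

\section{Supplementary results}

The proofs use the following three published inequalities.

\begin{theorem}\label{thm:tools}
\begin{enumerate}[label={\rm(\alph*)}]
\item {\rm\citep{Fre}} Let $(S_t)_{t\le n}$ be a real martingale with $S_0=0$. Suppose its increments are bounded in absolute value by $R$, and its conditional variances sum to at most $v$. Then
\[
\Pr\Bigl(\max_{t\le n}|S_t|\ge r\Bigr)\le2\exp\Bigl(-\frac{r^2/2}{v+Rr/3}\Bigr).
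\]
\item {\rm\citep[Theorem 1.6]{Tropp}} Let $X_i$ be independent centered complex $d_1\times d_2$ matrices with $\|X_i\|\le R$. Suppose that $\|\sum_i\E X_iX_i^{\mathsf H}\|\le v$ and $\|\sum_i\E X_i^{\mathsf H}X_i\|\le v$, where $\mathsf H$ denotes the conjugate transpose. Then
\[
\Pr\Bigl(\Bigl\|\sum_iX_i\Bigr\|\ge r\Bigr)\le(d_1+d_2)\exp\Bigl(-\frac{r^2/2}{v+Rr/3}\Bigr).
\]
\item {\rm\citep{Mau}} Let $F_i:\mathbb R^k\to\mathbb R$ be $L$-Lipschitz, let $\mathcal A\subset(\mathbb R^k)^n$ be bounded, and let $\epsilon_i,\epsilon_{il}$ be independent uniform random signs. Then
\[
\E\sup_{a\in\mathcal A}\sum_i\epsilon_iF_i(a_i)\le\sqrt2\,L\,\E\sup_{a\in\mathcal A}\sum_{i,l}\epsilon_{il}a_{il}.
\]
\end{enumerate}
\end{theorem}

\end{document}
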